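# Rényi Bounds on Information Combining from Descartes' Rule of Signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information combining bounds describe the entropy of the sum of two independent bits, each with finite classical side information, in terms of their individual conditional entropies. Hirche showed that binary symmetric and binary erasure channels are extremal for the conditional Rényi entropies of Hayashi and of Jizba and Arimitsu. This holds at every finite order $\alpha>0$, and the two channels exchange roles for $2<\alpha<3$.

We give a short proof that treats all these orders at once. The expression whose sign decides the theorem is, as a function of $\alpha$, a sum of exponentials with four sign changes. It has four evident zeros, $\alpha=1,1,2,3$, so Descartes' rule of signs determines its sign everywhere.

For the Arimoto and Cachin entropies, Hirche's bounds assume a convexity or concavity property. We recover these bounds too, and a separate calculation determines exactly when the property holds.

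## I. Introduction

Suppose that two independent bits are observed through noisy channels, and that we know only how much uncertainty remains about each. How much can remain about their sum? This question arises at the check nodes of belief propagation and in the analysis of polar codes. For the Shannon entropy, the least uncertainty remains for binary symmetric channels (BSC), which is Mrs. Gerber's Lemma [1]. The most remains for binary erasure channels (BEC) [2].

Hirche [3] extended these bounds to four conditional Rényi entropies. His result has two parts. First, the bounds hold for each entropy whenever an associated function is convex or concave. Second, for the Hayashi and Jizba–Arimitsu entropies this is always the case. The BSC then gives the lower bound and the BEC the upper bound for $\alpha\le2$ and $\alpha\ge3$, and the reverse holds for $2\le\alpha\le3$. The first part is an application of Jensen's inequality, and the difficulty lies in the second.

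In this work we prove both parts (Theorems 1 and 4). The new step is to *fix the probabilities and vary the order*. The required inequality is a trivial identity at $\alpha=1,2,3$, and these identities use up all the zeros that Descartes' rule allows. The entropy is differentiated only once, and no ranges of $\alpha$ are treated separately. All that has to be checked is the order of eight products of the form $(1\pm a)(1\pm b)$.

Finally, we determine the orders at which the convexity or concavity assumption holds for the Arimoto and Cachin entropies (Lemma 5). This confirms the two conjectures of [3], and is not needed for the main proof.

## II. Background and previous results

Throughout, $(X_1,Y_1)$ and $(X_2,Y_2)$ are independent pairs. Each $X_i$ is a bit, not necessarily uniform, and each $Y_i$ takes finitely many values. Addition of bits is modulo 2, logarithms are natural, and $p\ast q=p(1-q)+(1-p)q$. With $H_i=H(X_i|Y_i)$ and $h$ the binary entropy, the Shannon bounds are

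$$
h\big(h^{-1}(H_1)\ast h^{-1}(H_2)\big)\le H(X_1+X_2|Y_1Y_2)\le\log2-\frac{(\log2-H_1)(\log2-H_2)}{\log 2}. \tag{1}
$$

Both follow from the convexity of the left-hand side in each argument, by Jensen's inequality and by comparison with a chord. This reduction is standard [1]–[4], and we use it too. Our proof differs from earlier ones in how it obtains the convexity.

The proof in [3, Appendix A] rewrites the tangent-line condition through an auxiliary function and handles $\alpha=2,3$ by a separate calculation. It arrives at an expression equivalent to our (9). The sign of that expression is then attributed to properties of a first and a second derivative, without the details being written out.

Earlier, Alsan [4] proved extremality of the BSC and BEC for Gallager's function $E_0$ under both polar transformations. Her result for the minus transformation gives the Arimoto bounds for $\alpha<1$. Her result for the plus transformation corresponds, through the chain rule of Hirche, Guan and Tomamichel [5], to the Hayashi bounds for $\alpha>1$, and already shows the reversal between 2 and 3. Convexity in the Arimoto case for $\alpha\ge2$ is due to Hsu, Asoodeh, Salamatian and Calmon [6].

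Recently, Rioul and Béguinot [7] reduced such convexity statements to the monotonicity of an elasticity $t\phi''(t)/\phi'(t)$. Roullet and Rioul [8, Section II] present this criterion, and check it for the Shannon entropy by substituting $t=\tanh u$. They report that [7] also contains some Rényi generalizations. We know [7] only through [8], so we cannot say how far these overlap with our results. Our appendix uses the criterion and the substitution. The main proof needs neither.

Our tool is Laguerre's extension of Descartes' rule to sums of exponentials [9]. For a recent use of that rule in a different entropy inequality, see [10].

## III. Conditional Rényi entropies

Let $0<\alpha<\infty$ with $\alpha\ne1$, and let $H_\alpha(X)=\frac1{1-\alpha}\log\sum_xp(x)^\alpha$. The binary Rényi entropy $h_\alpha$ is an increasing bijection from $[0,\frac12]$ to $[0,\log 2]$. The conditional entropies of Arimoto, of Hayashi (and Škorić et al.), of Jizba and Arimitsu, and of Cachin are

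$$
\begin{aligned}
H^A_\alpha(X|Y)&=\frac{\alpha}{1-\alpha}\log\sum_yp(y)\Big(\sum_xp(x|y)^\alpha\Big)^{1/\alpha},\\
H^H_\alpha(X|Y)&=\frac1{1-\alpha}\log\sum_yp(y)\sum_xp(x|y)^\alpha,\\
H^J_\alpha(X|Y)&=\frac1{1-\alpha}\log\frac{\sum_{x,y}p(x,y)^\alpha}{\sum_yp(y)^\alpha},\\
H^C_\alpha(X|Y)&=\sum_yp(y)H_\alpha(X|Y=y).
\end{aligned}
$$

We refer to [3] for their origins and properties.

Each of them is a mean of the entropies $H_\alpha(X|Y=y)$. To express this, choose $\lambda$ and weights $w$ as follows. The weights for $H^J_\alpha$ are those used in [3].

| $\star$ | $A$ | $H$ | $J$ | $C$ |
|---|---|---|---|---|
| $\lambda$ | $(1-\alpha)/\alpha$ | $1-\alpha$ | $1-\alpha$ | $0$ |
| $w(y)$ | $p(y)$ | $p(y)$ | $p(y)^\alpha/\sum_{y'}p(y')^\alpha$ | $p(y)$ |

Define a decreasing bijection $\psi:[0,\log2]\to[0,1]$ by

$$
\psi(\eta)=\frac{e^{\lambda\eta}-2^\lambda}{1-2^\lambda}\quad(\lambda\ne0),\qquad \psi(\eta)=1-\frac{\eta}{\log2}\quad(\lambda=0).
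$$

A similar normalization appears in [4]. The four definitions now read

$$
\psi\big(H^\star_\alpha(X|Y)\big)=\sum_yw(y)\,\psi\big(H_\alpha(X|Y=y)\big). \tag{2}
$$

In all four cases $w(y_1,y_2)=w(y_1)w(y_2)$ when $Y_1$ and $Y_2$ are independent.

## IV. Rényi bounds on information combining

### A. Bounds for all four entropies

Write $H_i=H^\star_\alpha(X_i|Y_i)$. The two bounds will be

$$
B_{\rm BSC}=h_\alpha\big(h_\alpha^{-1}(H_1)\ast h_\alpha^{-1}(H_2)\big),\qquad B_{\rm BEC}=\psi^{-1}\big(\psi(H_1)\psi(H_2)\big). \tag{3}
$$

For $\lambda=0$, the latter is the right-hand side of (1). Otherwise it is

$$
B_{\rm BEC}=\frac1\lambda\log\left(\frac{(2^\lambda-e^{\lambda H_1})(2^\lambda-e^{\lambda H_2})}{1-2^\lambda}+2^\lambda\right).
$$

Put

$$
\phi(t)=\psi\Big(h_\alpha\Big(\frac{1-t}2\Big)\Big),\qquad F(x,y)=\phi\big(\phi^{-1}(x)\,\phi^{-1}(y)\big). \tag{4}
$$

Here $\phi$ is an increasing bijection of $[0,1]$. The function $F$ is continuous and symmetric, with $F(0,y)=0$ and $F(1,y)=y$. Since $1-2(p\ast q)=(1-2p)(1-2q)$, we have

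$$
\psi\big(h_\alpha(p\ast q)\big)=F\big(\psi(h_\alpha(p)),\psi(h_\alpha(q))\big). \tag{5}
$$

We call $F$ *separately concave* if $F(\cdot,y)$ is concave for every $y$, and define *separately convex* in the same way.

**Theorem 1 (BSC and BEC bounds).** *Let $\star\in\{A,H,J,C\}$. If $F$ is separately concave, then*

$$
B_{\rm BSC}\le H^\star_\alpha(X_1+X_2|Y_1Y_2)\le B_{\rm BEC}. \tag{6}
$$

*If $F$ is separately convex, both inequalities are reversed. For all $H_1,H_2\in[0,\log 2]$, the value $B_{\rm BSC}$ is attained by two binary symmetric channels, and $B_{\rm BEC}$ by two binary erasure channels.*

*Proof.* Draw $y_1,y_2$ independently according to their weights, and let $U_i=\psi(H_\alpha(X_i|Y_i=y_i))$. By (2) and (5), applying the decreasing function $\psi$ turns (6) into

$$
F(\mathbb EU_1,\mathbb EU_2)\ \ge\ \mathbb EF(U_1,U_2)\ \ge\ \mathbb EU_1\,\mathbb EU_2. \tag{7}
$$

The first inequality is Jensen's, applied in each variable. The second follows from $F(x,y)\ge(1-x)F(0,y)+xF(1,y)=xy$. Both are reversed if $F$ is separately convex.

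Now take uniform inputs. For symmetric channels each $U_i$ is constant, so the first inequality is an equality. For erasure channels $U_i\in\{0,1\}$, so the second is an equality. In both families, $H_i$ varies continuously from $0$ to $\log2$. ∎

*Remark.* Theorem 1 covers the eight BSC and BEC theorems of [3, Section IV]. The functions $\Bbbk^A_\alpha$ and $\Bbbk^H_\alpha$ used there are $F$ with its arguments and value rescaled by $x\mapsto2^\lambda+(1-2^\lambda)x$. This preserves convexity and concavity for $\alpha>1$ and exchanges them for $\alpha<1$. For the Cachin entropy the rescaling is $x\mapsto(1-x)\log2$, which always exchanges them. The directions printed for $\alpha>1$ in [3, Theorems IV.14 and IV.15] should therefore be the same as those for $\alpha<1$.

### B. Bounds for $H^H_\alpha(X_1+X_2|Y_1Y_2)$ and $H^J_\alpha(X_1+X_2|Y_1Y_2)$

These two entropies have the same function $F$, and we must decide when it is separately convex or concave. We recall the rule of signs, together with its classical proof.

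**Lemma 2 (Descartes' rule [9]).** *Let $z_1>\dots>z_n>0$, and let $\gamma_1,\dots,\gamma_n$ be nonzero real numbers with $m$ sign changes. Then $G(\beta)=\sum_j\gamma_jz_j^\beta$ has at most $m$ real zeros, counted with multiplicity.*

*Proof.* This is clear for $m=0$. Otherwise, choose $z$ strictly between two consecutive bases at which the sign changes. The derivative of $z^{-\beta}G(\beta)$ has coefficients $\gamma_j\log(z_j/z)$, which have $m-1$ sign changes. Induction and Rolle's theorem give the claim. ∎

The next lemma is the core of the argument.

**Lemma 3.** *For $\star\in\{H,J\}$, the function $F$ is separately concave if $(\alpha-2)(\alpha-3)\ge0$, and separately convex if $(\alpha-2)(\alpha-3)\le0$.*

*Proof.* Here $\phi(t)$ is an affine function of $(1+t)^\alpha+(1-t)^\alpha$. Thus $\phi'$ is a nonzero multiple of

$$
f_\beta(t)=(1+t)^\beta-(1-t)^\beta,\qquad\beta=\alpha-1.
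$$

Since $F(\cdot,0)$ and $F(\cdot,1)$ are linear, we may fix $y=\phi(r)$ with $0<r<1$. The slope of $F(\cdot,y)$ at $\phi(t)$ is

$$
\frac{r\,\phi'(rt)}{\phi'(t)}. \tag{8}
$$

Let $0<s<t<1$ and write $(a,b,c,d)=(rs,\,rt,\,s,\,t)$. The slope at $\phi(s)$ minus the slope at $\phi(t)$ has the sign of

$$
D(\beta)=f_\beta(a)f_\beta(d)-f_\beta(b)f_\beta(c). \tag{9}
$$

We now let $\beta$ range over the real line.

*There are at least four zeros.* Since $f_0=0$, both products in (9) vanish to second order at $\beta=0$. Since $f_1(t)=2t$, $f_2(t)=4t$ and $ad=bc$, we also have $D(1)=D(2)=0$.

*There are at most four zeros.* Multiplying out (9) gives eight terms $\pm z^\beta$:

| Sign | Bases $z$ |
|:-:|:-:|
| $+$ | $(1+a)(1+d)$ |
| $-$ | $(1+b)(1+c)$ and $(1-a)(1+d)$ |
| $+$ | $(1+b)(1-c)$ and $(1-b)(1+c)$ |
| $-$ | $(1-b)(1-c)$ and $(1+a)(1-d)$ |
| $+$ | $(1-a)(1-d)$ |

Every base exceeds those in the next row. Indeed, $b$ and $c$ lie strictly between $a$ and $d$, so all but two of the comparisons hold factor by factor. The remaining two are

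$$
(1+a)(1+d)-(1+b)(1+c)=(1-b)(1-c)-(1-a)(1-d)=(1-r)(t-s)>0.
$$

After merging any equal bases within a row, there are four sign changes, and Lemma 2 applies.

The zeros of $D$, with multiplicity, are therefore exactly $0,0,1,2$. The first row dominates as $\beta\to\infty$, so $D(\beta)$ has the sign of

$$
\beta^2(\beta-1)(\beta-2)=(\alpha-1)^2(\alpha-2)(\alpha-3).
$$

Hence the slope (8) is decreasing, constant or increasing according as $(\alpha-2)(\alpha-3)$ is positive, zero or negative. ∎

By the remark above, this is the content of [3, Lemmas IV.10 and IV.11]. Together with Theorem 1, it proves the main result.

**Theorem 4 ($H^H_\alpha$ and $H^J_\alpha$ bounds).** *Let $\star\in\{H,J\}$, and let $(X_1,Y_1)$, $(X_2,Y_2)$ be independent pairs with $X_i$ binary and $Y_i$ finite. For $\alpha\in(0,1)\cup(1,2]\cup[3,\infty)$,*

$$
B_{\rm BSC}\le H^\star_\alpha(X_1+X_2|Y_1Y_2)\le B_{\rm BEC}.
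$$

*For $\alpha\in[2,3]$ both inequalities are reversed. In particular, both are equalities for $\alpha\in\{2,3\}$. For all $H_1,H_2\in[0,\log 2]$, the bounds are attained by binary symmetric and binary erasure channels, respectively.*

*Remark.* The same argument gives the Shannon case. For $\alpha=1$ and $\lambda=0$, the derivative $\phi'(t)$ is a multiple of $\log\frac{1+t}{1-t}=\lim_{\beta\to0}f_\beta(t)/\beta$. The role of (9) is taken by $\lim_{\beta\to0}D(\beta)/\beta^2$, which is positive because the zero at $0$ is exactly double. So $F$ is separately concave, and (1) follows.

### C. Bounds for $H^A_\alpha(X_1+X_2|Y_1Y_2)$ and $H^C_\alpha(X_1+X_2|Y_1Y_2)$

For the other two entropies, the assumption of Theorem 1 fails at some orders, as was found numerically in [3]. The exact ranges are as follows.

**Lemma 5.** *Let $\alpha_A=\frac32$ and $\alpha_C=\frac{\sqrt{13}-1}2\approx1.3028$. For $\star\in\{A,C\}$, the function $F$ is separately concave for $0<\alpha\le\alpha_\star$ and separately convex for $2\le\alpha<\infty$. It has neither property for $\alpha_\star<\alpha<2$.*

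*Proof.* See the appendix. ∎

Thus (6) holds for $\alpha\le\alpha_\star$, and its reverse holds for $\alpha\ge2$. The lemma proves [3, Conjectures IV.6 and IV.18], and it replaces the numerical verification of [3, Lemmas IV.4 and IV.16].

The min-entropy $H^A_\infty(X|Y)=-\log\sum_yp(y)\max_xp(x|y)$ also satisfies (2), with $\lambda=-1$. In this case $\phi(t)=t$ and $F(x,y)=xy$. Both bounds are then equalities, as in [3, Lemma IV.7].

## V. Conclusions

For the Hayashi and Jizba–Arimitsu entropies, the optimal combining bounds follow from Jensen's inequality and a count of four sign changes. The count also explains the special role of the orders 2 and 3. At these orders $\phi(t)=t^2$, so the two bounds coincide. Descartes' rule forces the corresponding zeros to be simple, so the extremal channels must exchange roles there. It also leaves no room for another exchange.

For the Arimoto and Cachin entropies with $\alpha_\star<\alpha<2$, Theorem 1 does not apply. We have not determined the optimal bounds in those ranges.

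## References

[1] A. D. Wyner and J. Ziv, "A theorem on the entropy of certain binary sequences and applications: Part I," *IEEE Trans. Inf. Theory*, vol. 19, no. 6, pp. 769–772, 1973.

[2] T. Richardson and R. Urbanke, *Modern Coding Theory*. Cambridge University Press, 2008.

[3] C. Hirche, "Rényi bounds on information combining," in *Proc. IEEE ISIT*, 2020, pp. 2297–2302. Numbering follows arXiv:2004.14408.

[4] M. Alsan, "Extremality properties for the basic polarization transformations," arXiv:1301.5258, 2013.

[5] C. Hirche, X. Guan and M. Tomamichel, "Chain rules for Rényi information combining," arXiv:2305.02589, 2023.

[6] H. Hsu, S. Asoodeh, S. Salamatian and F. P. Calmon, "Generalizing bottleneck problems," arXiv:1802.05861, 2018.

[7] O. Rioul and J. Béguinot, "The role of Mrs. Gerber's Lemma for evaluating the information leakage of secret sharing schemes," in *Information Theory, Probability and Statistical Learning: A Festschrift in Honor of Andrew Barron*. Springer, 2026, as cited in [8].

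[8] A. Roullet and O. Rioul, "A disproof of the Jog-Anantharam conjecture on Mrs. Gerber's Lemma," arXiv:2612.21934, 2026.

[9] E. Laguerre, "Mémoire sur la théorie des équations numériques," *J. Math. Pures Appl.* (3), vol. 9, pp. 99–146, 1883.

[10] "A sharp entropy inequality for the Potts channel: KL contraction for lazy random walks on complete bipartite graphs," arXiv:2612.06365, 2026, Section 4.2.

## Appendix: Proof of Lemma 5

The case $\alpha=1$ was treated after Theorem 4, so let $\beta=\alpha-1\ne0$. We use the criterion of [7], [8]. Put $E(t)=t\phi''(t)/\phi'(t)$. The logarithmic derivative of the slope (8) is $(E(rt)-E(t))/t$. Hence $F$ is separately concave exactly when $E$ is nondecreasing on $(0,1)$, and separately convex exactly when $E$ is nonincreasing.

Let $k(t)=(1+t)^\alpha+(1-t)^\alpha$, and substitute $t=\tanh u$ with $u>0$. Since $1\pm t=e^{\pm u}/\cosh u$,

$$
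\frac{tk'(t)}{k(t)}=\frac{\alpha\sinh u\,\sinh\beta u}{\cosh\alpha u},\qquad
\frac{tk''(t)}{k'(t)}=\frac{\beta\sinh u\,\cosh((\beta-1)u)}{\sinh\beta u}. \tag{10}
$$

We will use that, for fixed $u>0$, both $x\coth xu$ and $x\tanh xu$ are even in $x$ and increasing in $|x|$.

### A. The Arimoto entropy

Here $\phi$ is affine in $k^{1/\alpha}$. By (10) and the identity $\cosh((\beta-1)u)\cosh((\beta+1)u)=\sinh^2\beta u+\cosh^2u$,

$$
E^A=\frac{tk''}{k'}-\frac\beta\alpha\,\frac{tk'}k=\frac{\beta\sinh u\,\cosh^2u}{\sinh\beta u\,\cosh\alpha u}>0.
$$

Its logarithmic derivative in $u$ is

$$
L_\alpha(u)=\coth u+2\tanh u-\beta\coth\beta u-\alpha\tanh\alpha u.
$$

Termwise comparison shows that $L_\alpha>0$ for $\alpha<1$ and $L_\alpha<0$ for $\alpha\ge2$.

At $\alpha=\frac32$ we have $E^A=\cosh^2u/(2\cosh u-1)$, which is increasing. Therefore $L_\alpha\ge L_{3/2}\ge0$ for $1<\alpha\le\frac32$.

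For $\frac32<\alpha<2$, the expansion

$$
L_\alpha(u)=\tfrac23(1+\alpha)(3-2\alpha)u+O(u^3)
$$

shows that $L_\alpha$ is negative near $0$. Its limit as $u\to\infty$ is $4-2\alpha>0$. So $E^A$ is not monotone.

### B. The Cachin entropy

Here $\phi$ is affine in $\log k$, so $E^C=tk''/k'-tk'/k$. Define

$$
P(u)=\frac{\beta\sinh((3-\alpha)u)}{\sinh\beta u},\qquad Q(u)=\frac{\alpha\cosh((2-\alpha)u)}{\cosh\alpha u}.
$$

The product formulas turn (10) into $tk'/k=(\alpha-Q)/2$ and $tk''/k'=(\beta+P)/2$. Consequently

$$
E^C=E^A+\frac Q{2\alpha}-\frac12=\frac{P+Q-1}2. \tag{11}
$$

Moreover,

$$
-\frac{Q'}Q=\alpha\tanh\alpha u-(2-\alpha)\tanh((2-\alpha)u), \tag{12}
$$

so $Q$ increases for $\alpha<1$ and decreases for $\alpha>1$. By the first expression in (11) and part A, $E^C$ increases for $\alpha<1$ and decreases for $\alpha\ge2$.

Now let $1<\alpha<2$. Near $0$ we have $P'=\mu u+O(u^3)$ and $Q'=-\nu u+O(u^3)$, where

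$$
\mu=\tfrac43(2-\alpha)(3-\alpha),\qquad\nu=4\alpha\beta,\qquad\mu-\nu=\tfrac83(3-\alpha-\alpha^2).
$$

If $\alpha>\alpha_C$, then $\mu<\nu$, and $E^C$ initially decreases. Since $P\to\infty$ as $u\to\infty$ and $Q>0$, it is not monotone.

If $1<\alpha\le\alpha_C$, then $\mu\ge\nu$. It therefore suffices to show that $Q'\ge-\nu u$ and $P'\ge\mu u$ for all $u>0$.

For $x\ge0$ we have $\partial_x(x\tanh xu)\le2xu$. So (12) is at most $(\alpha^2-(2-\alpha)^2)u=4\beta u$. Since $0<Q\le\alpha$, this gives $Q'\ge-\nu u$.

For the other bound, put $v=\beta u$ and $m=(3-\alpha)/\beta\ge2$. Then $P(u)=\beta R(v)$ with $R(v)=\sinh mv/\sinh v$. Using $\sinh mv\ge\frac m2\sinh2v$, we find

$$
\frac{d}{dv}\big(R'(v)\sinh^2v\big)=(m^2-1)\sinh mv\,\sinh v\ \ge\ m(m^2-1)\sinh^2v\,\cosh v.
$$

Integrating from $0$ gives $R'(v)\ge\frac13m(m^2-1)\sinh v\ge\frac13m(m^2-1)v$. Hence

$$
P'(u)=\beta^2R'(v)\ge\tfrac13\beta^3m(m^2-1)\,u=\mu u,
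$$

which completes the proof. ∎
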